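# A Short Proof of Smarzewski's Theorem on Chebyshev Approximation by Admissible Subsets

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION AND PRELIMINARIES

Let $X$ be a nonempty set and let $B(X)$ be the space of bounded real functions on $X$, ordered pointwise. We identify real numbers with constant functions and write $[p,q]=\{h\in B(X): p\leqslant h\leqslant q\}$. Fix a weight $w\in B(X)$ with $\delta=\inf_X w>0$, and put

$$\|h\|_w=\sup_{x\in X}w(x)\,|h(x)|.$$

Given $f\in B(X)$ and a nonempty set $G\subset B(X)$, let

$$\theta=\inf_{g\in G}\|f-g\|_w,\qquad f_1=f-\theta/w,\qquad f_2=f+\theta/w. \tag{1}$$

DEFINITION 1. The elements of $G_f=\{g\in G:\|f-g\|_w=\theta\}$ are the *best weighted approximations* to $f$ in $G$. The *error-determining set* $N_f$ consists of the points $x$ at which $w(x)|f(x)-g(x)|=\theta$ for every $g\in G_f$.

No element of $G$ is at distance less than $\theta$ from $f$, so

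$$G_f=[f_1,f_2]\cap G. \tag{2}$$

DEFINITION 2 (Smarzewski [4]). The set $G$ is *admissible* with respect to $(f_1,f_2)$ if

(i) the set $\{g\in G: g\geqslant f_1\}$ has a least element $l$;

(ii) the set $\{g\in G: g\leqslant f_2\}$ has a greatest element $u$;

(iii) either $G+\alpha\subset G$ for all constants $\alpha>0$, or $G-\alpha\subset G$ for all constants $\alpha>0$.

The main theorem of [4] says that if $G$ is admissible with respect to $(f_1,f_2)$, then best approximations exist and $G_f=[l,u]\cap G$. Its whole difficulty is the inequality $l\leqslant u$. In [4, Lemma 1] this is proved by contradiction. One selects two points at which $l$ and $u$ leave the band between $f_1$ and $f_2$, splits $G$ into two parts, and estimates the distance from $f$ to each part. The second estimate is made by translating a minimizing sequence from one part into the other.

In Section 2 we prove the theorem directly, under the same hypotheses and with no auxiliary result. We translate one nearly best approximation and compare it with $l$ or $u$. The exceptional points, the splitting of $G$ and both distance estimates are then unnecessary. In Section 3 we derive the applications in [4] from a single lemma, and correct one of them.

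Translation by constants is a familiar device in this subject. It occurs in [4] itself and in Ubhaya's work on nonconvex sets [7]. The closest argument known to us outside [4] is that of Chepoi and Fichet [2]; see also Bernstein [1, Lemma 5.4]. For the unweighted norm and a set invariant under all constant translations, it shows that a suitable translate of the greatest minorant of $f$ is a best approximation. With a weight this conclusion fails (Example 1). We use the same comparison of a translate with an extremal element, but at the level $\theta$, where the translation can be made arbitrarily small. The loss caused by the weight then vanishes in the limit, and translations in one direction suffice.

## 2. APPROXIMATION BY ADMISSIBLE SUBSETS

In the theorems and corollaries of this section, $f\in B(X)$ is arbitrary and $G$ is admissible with respect to the pair $(f_1,f_2)$ given by (1).

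THEOREM 1 ([4, Theorem 1]). *The functions $l$ and $u$ are best weighted approximations to $f$ in $G$, and $G_f=[l,u]\cap G$.*

*Proof.* For $\alpha>0$ choose $g\in G$ with $\|f-g\|_w\leqslant\theta+\delta\alpha$. Since $w\geqslant\delta$, we have $|f-g|\leqslant\theta/w+\alpha$, that is,

$$f_1-\alpha\leqslant g\leqslant f_2+\alpha .$$

Under the first alternative in (iii), $g+\alpha$ is an element of $G$ above $f_1$, so (i) gives

$$l\leqslant g+\alpha\leqslant f_2+2\alpha .$$

As $\alpha$ is arbitrary, $l\leqslant f_2$, and hence $l\leqslant u$ by (ii). Under the second alternative we get in the same way $u\geqslant g-\alpha\geqslant f_1-2\alpha$, so $u\geqslant f_1$, and hence $l\leqslant u$ by (i). In either case

$$f_1\leqslant l\leqslant u\leqslant f_2. \tag{3}$$

By (2), therefore, $l,u\in[l,u]\cap G\subset G_f$. Conversely, (2), (i) and (ii) place every element of $G_f$ in $[l,u]$. ∎

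COROLLARY 1. *We have $\theta=0$ if and only if $f\in G$.*

*Proof.* If $\theta=0$, then $f=l\in G$ by (3). The converse is clear. ∎

*Remark 1.* The proof gives a one-sided statement under weaker hypotheses. If (i) holds and $G+\alpha\subset G$ for some arbitrarily small values of $\alpha>0$, then $l\leqslant f_2$. Thus $l$ is the least best approximation, whether or not (ii) holds. The symmetric statement is true for $u$.

The other general results of [4] can be read off from (3). Put

$$D_f=\{x: l(x)=u(x)\in\{f_1(x),f_2(x)\}\},\qquad E_f=\{x: l(x)=f_1(x),\ u(x)=f_2(x)\}.$$

THEOREM 2 ([4, Theorem 2 and Remark 1]). *We have $D_f\subset N_f\subset D_f\cup E_f$. If some $h\in G_f$ satisfies $l(x)<h(x)<u(x)$ wherever $l(x)<u(x)$, then $N_f=D_f$. This is the case, in particular, when $G$ is convex.*

*Proof.* A point $x$ belongs to $N_f$ exactly when $g(x)\in\{f_1(x),f_2(x)\}$ for all $g\in G_f$. Since $G_f\subset[l,u]$, this holds on $D_f$. If $x\in N_f\setminus D_f$, then $l(x)$ and $u(x)$ are distinct elements of $\{f_1(x),f_2(x)\}$, so $x\in E_f$ by (3). At such a point we would have $f_1(x)<h(x)<f_2(x)$, so there is no such point if $h$ exists. For convex $G$ take $h=(l+u)/2$. ∎

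COROLLARY 2. *We have $\|u-l\|_w\leqslant2\theta$, with equality if $E_f\neq\varnothing$. If $E_f\neq\varnothing$ and $f\notin G$, the best approximation is not unique.*

*Proof.* By (3), $0\leqslant w(u-l)\leqslant w(f_2-f_1)=2\theta$, and $w(u-l)=2\theta$ on $E_f$. Now apply Theorem 1 and Corollary 1. ∎

We close the section with two examples. The first shows that the unweighted construction of [2] does not carry over to weighted norms. The second shows that (iii) cannot be omitted.

EXAMPLE 1. Let $G$ be the set of nondecreasing functions on $\{1,2,3\}$, and let $f=(2,0,2)$ and $w=(1,1,2)$. Then $\theta=1$, attained at $(1,1,2)$. The greatest minorant of $f$ in $G$ is $(0,0,2)$, and the least majorant is $(2,2,2)$. Every constant translate of either has error at least $\min_c\max(|2-c|,2|c|)=4/3$.

EXAMPLE 2. On a two-point set let $w=1$, $f=0$ and

$$G=\{(-t,t):t>1\}\cup\{(2,2),(-2,-2)\}.$$

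Then $\theta=1$, and (i) and (ii) hold with $l=(2,2)$ and $u=(-2,-2)$. However, $G_f$ is empty.

## 3. APPROXIMATION BY FUNCTIONS WITH PRESCRIBED BOUNDS ON DIFFERENCES

Let $d:X\times X\to[0,\infty]$ satisfy $d(x,x)=0$ and $d(x,z)\leqslant d(x,y)+d(y,z)$. Symmetry is not required. In this section

$$G=\{g\in B(X): g(x)-g(y)\leqslant d(x,y)\text{ for all }x,y\in X\}.$$

This set is convex, contains the constants and satisfies (iii). The lemma below uses McShane's envelope construction [3]. The computation of $\theta$ that follows it is the feasibility argument familiar from weighted isotone approximation; see Ubhaya [6] for the isotone formula and Stout [5] for the argument on finite sets.

LEMMA 1. *For $r\in B(X)$, the least element of $G$ above $r$ and the greatest element of $G$ below $r$ exist and are, respectively,*

$$r^*(x)=\sup_{z\in X}\,[r(z)-d(z,x)],\qquad r_*(x)=\inf_{z\in X}\,[r(z)+d(x,z)].$$

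*Proof.* Clearly $r\leqslant r^*\leqslant\sup r$. If $d(x,y)<\infty$, the triangle inequality gives

$$r(z)-d(z,x)\leqslant r(z)-d(z,y)+d(x,y).$$

Taking suprema over $z$ shows that $r^*\in G$. If $g\in G$ and $g\geqslant r$, then $r(z)-d(z,x)\leqslant g(z)-d(z,x)\leqslant g(x)$, so $r^*\leqslant g$. For $r_*$, apply this to $-r$ with the arguments of $d$ interchanged. ∎

THEOREM 3. *For every $f\in B(X)$ we have $G_f=[l,u]\cap G\neq\varnothing$ and $N_f=D_f$, where $l=(f_1)^*$ and $u=(f_2)_*$. Moreover,*

$$\theta=\sup_{d(x,y)<\infty}\ \frac{w(x)\,w(y)}{w(x)+w(y)}\,[f(x)-f(y)-d(x,y)]. \tag{4}$$

*Proof.* By Lemma 1, $G$ is admissible, so Theorems 1 and 2 apply. It remains to prove (4). For $t\geqslant0$, Lemma 1 shows that some $g\in G$ satisfies $\|f-g\|_w\leqslant t$ if and only if $(f-t/w)^*\leqslant f+t/w$. Written out, this condition is

$$f(x)-f(y)-d(x,y)\leqslant t\left(\frac1{w(x)}+\frac1{w(y)}\right)\qquad\text{for all }x,y\in X.$$

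The least such $t$ is the right side of (4), which is nonnegative because the pairs with $x=y$ are included. ∎

EXAMPLE 3. Let $X$ be partially ordered and let $0\leqslant s\in B(X)$. For $x\neq y$ put $d(x,y)=s(x)$ if $x<y$, and $d(x,y)=\infty$ otherwise. Then $G$ is the class of semi-isotone functions, and we recover [4, Theorem 3], with

$$l(x)=\max\Big(f_1(x),\ \sup_{z\leqslant x}\,[f_1(z)-s(z)]\Big),\qquad u(x)=\min\Big(f_2(x),\ s(x)+\inf_{z\geqslant x}f_2(z)\Big). \tag{5}$$

EXAMPLE 4. Let $X\subset\mathbb R$ and let $\omega\geqslant0$ be nondecreasing and subadditive on $[0,\infty)$. Taking $d(x,y)=\omega(|x-y|)$ for $x\neq y$ gives [4, Theorem 5]. If $\omega(0+)=0$, all elements of $G$ are continuous, which gives [4, Corollary 3].

EXAMPLE 5. Let $\sigma$ be a bijection of $X$. Put $d(x,y)=0$ if $x$ and $y$ lie on the same orbit of $\sigma$, and $d(x,y)=\infty$ otherwise. Then $G=\{g\in B(X):g\circ\sigma=g\}$, and

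$$l(x)=\sup_{n\in\mathbb Z}f_1(\sigma^n x),\qquad u(x)=\inf_{n\in\mathbb Z}f_2(\sigma^n x).$$

Every fixed point of $\sigma$ lies in $E_f$. When $\sigma$ is an involution, as for even functions, we obtain [4, Theorem 6].

That theorem is stated for arbitrary bijections, but its formulas compare only $x$ and $\sigma x$, and in general whole orbits are needed. For instance, take $X=\mathbb Z/4\mathbb Z$, $\sigma x=x+1$, $w=1$ and $f=(0,1,2,1)$. Then $G$ consists of the constants and $\theta=1$, whereas formula (26) of [4] gives $1/2$.

*Remark 2.* If a linear subspace $V$ of $B(X)$ contains $l$ and $u$, then $G\cap V$ is convex and admissible, with the same $\theta$, $l$ and $u$. The conclusions of Theorem 3 therefore hold for $G\cap V$.

In Example 3, let $X$ be a chain with its order topology. Let $V$ be either the space of bounded continuous functions or the space of functions of bounded variation, and suppose that $f,w,s\in V$. Since $w\geqslant\delta$, we have $f_1,f_2\in V$. For $r\in V$, the function $m(x)=\sup_{z\leqslant x}r(z)$ is bounded and satisfies

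$$0\leqslant m(y)-m(x)\leqslant\sup_{x\leqslant z\leqslant y}[r(z)-r(x)]\qquad(x\leqslant y).$$

Thus $m$ is monotone, hence of bounded variation, and it is continuous when $r$ is. The same holds for $x\mapsto\inf_{z\geqslant x}r(z)$. Both spaces are closed under maxima and minima, so (5) gives $l,u\in V$. This proves [4, Theorem 4].
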